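\documentclass[11pt]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\Nml}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\Norm}{\lVert}{\rVert}

\title{Diffusion versus Langevin on Gaussian Targets: \\ A Short Proof by Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

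\begin{document}

\maketitle

\begin{abstract}
Diffusion samplers cope with ill-conditioning better than Langevin samplers do. Perbost, Bach and Marion recently quantified this for a Gaussian target with covariance $\Sigma$. After $N$ tuned steps, the 2-Wasserstein error is of order $\sqrt{\Tr\Sigma}\,\log N/N$ for diffusion, and of order $\lmax\sqrt{\Tr(\Sigma^{-1})}\,\log N/N$ for unadjusted and underdamped Langevin dynamics, where $\lmax$ is the top eigenvalue of $\Sigma$. We give a simpler proof of this separation. It yields the non-asymptotic bounds, with equal or smaller constants, and the exact asymptotic equivalents. For diffusion, a one-step identity traps the variance between two affine functions of the noise level, so that no Riemann sum has to be estimated. For underdamped Langevin dynamics, a comparison with a stationary copy of the chain replaces the closed form of the variance.
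\end{abstract}

\section{Introduction}
Langevin algorithms \citep{roberts1996,cheng2018} sample from a distribution by following its score, the gradient of its log-density. Diffusion models \citep{sohl2015,ho2020,song2021} follow instead the scores of less and less noisy versions of it. What does the second strategy gain? \citet{perbost2026} answer this question for Gaussian targets. Their main result, made of their Theorems~1 and~3, determines the error of the unadjusted Langevin algorithm (ULA), of underdamped Langevin dynamics (ULD) and of a diffusion sampler. The first two deteriorate with the condition number, and the third does not.

Their proof, the only one we know of, computes each output variance in closed form, splits the error through intermediate distributions, and estimates the pieces separately. Most of the effort goes into two places. For ULD, the closed form is a signed combination of three geometric series, which has to be summed, factorized and bounded. For diffusion, it contains a Riemann sum, whose quadrature error is compared with an integral from above and then from below. Our goal is to prove the same result without either computation.

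\paragraph{Contributions.}
In each eigendirection, we enclose the output variance in an interval narrow enough to give both the bound and the equivalent. For diffusion, the main observation is that a geometric grid of ratio $R$ admits exact affine barriers. In a direction of variance $\lambda$, the function $\tau\mapsto m\lambda+R\tau$ is a supersolution of the variance recursion when $m$ is the arithmetic mean of $1$ and $R$, and a subsolution when $m$ is their harmonic mean. For ULD, the output variance is the stationary variance minus the mean square of a noiseless trajectory, and each of the two is handled by a short induction. The resulting statements are in Section~\ref{sec:results}, and Table~\ref{tab:summary} compares them with the original ones. The proofs use no external result.

\begin{table}[t]
\caption{The equivalents of $W_2(\P_N,\P)$, and the constant that accompanies the logarithmic term in the non-asymptotic bounds. The logarithmic terms themselves, the hyperparameters and the ranges of $N$ are those of \citet{perbost2026}.}
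\label{tab:summary}
\begin{center}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm} & \textbf{Asymptotic equivalent} & \textbf{Original constant} & \textbf{Constant here} \\
\midrule
ULA       & $\frac18\lmax\sqrt{\Tr(\Sigma^{-1})}\,\frac{\log N}{N}$ & $\sqrt2$ & $1$ \\[3pt]
ULD       & $\frac14\lmax\sqrt{\Tr(\Sigma^{-1})}\,\frac{\log N}{N}$ & $8$ & $2$ \\[3pt]
Diffusion & $\frac58\sqrt{\Tr\Sigma}\,\frac{\log N}{N}$ & $1+\sqrt8$ & $2$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{Related work.}
The separation and the hyperparameters are due to \citet{perbost2026}. From their proof we keep the reduction to eigendirections, the characteristic roots of ULD, the telescoping of the contraction factors of the diffusion sampler, and the elementary estimates that put the diffusion bound in its final form.

For ULA, the Gaussian computation is standard \citep{wibisono2018,pedregosa2023}, and we only repeat it; see \citet{pedrotti2026} for strongly log-concave targets. For ULD, driving two chains with the same noise is a classical device \citep{cheng2018,leimkuhler2024}, and \citet{zuo2024} compute the stationary covariance of a family of Euler schemes that contains this one. We obtain the stationary variance from forward and backward prediction errors, an idea borrowed from the Levinson--Durbin recursion for time series \citep{levinson1947,durbin1960}.

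For diffusion models with Gaussian data, \citet{pierret2025} evaluate the errors exactly, while \citet{hurault2025,hurault2026} expand them in the step-size. Closer in method is \citet{zhang2026}, who inserts the exact variance into the recursion of a related Euler scheme and bounds the one-step defect uniformly in the eigenvalue. Comparison with sub- and supersolutions is itself a standard tool of numerical analysis. To our knowledge, the two barriers used here, whose defects have a fixed sign for every step-size, are new.

\section{Sampling: the separation by comparison}
\label{sec:results}

\subsection{Problem setup}
The target is $\P=\Nml(0,\Sigma)$ on $\R^d$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $\Sigma$ are positive, the extreme ones are $\lmin$ and $\lmax$, and $\kappa=\lmax/\lmin$. Below, $(\xi_k)$ are independent standard Gaussian vectors, independent of the initialization. We write $\P_N$ for the law of the output, $X_N$ or $Y_N$, and $W_2$ for the 2-Wasserstein distance.

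\paragraph{Langevin samplers.}
With step-size $\eta>0$, ULA is
\begin{equation}
\label{eq:ULA}
X_0=0,\qquad X_{k+1}=X_k-\eta\Sigma^{-1}X_k+\sqrt{2\eta}\,\xi_k .
\end{equation}
With step-size $\eta>0$ and friction $\gamma>0$, ULD is
\begin{equation}
\label{eq:ULD}
X_0=V_0=0,\qquad
\begin{cases}
X_{k+1}=X_k+\eta V_k,\\
V_{k+1}=(1-\eta\gamma)V_k-\eta\Sigma^{-1}X_k+\sqrt{2\eta\gamma}\,\xi_k .
\end{cases}
\end{equation}

\paragraph{Diffusion sampler.}
Given $T\ge\delta>0$, take the noise levels $\tau_k=T(\delta/T)^{k/N}$ and the steps $\eta_k=\tau_{k-1}-\tau_k$. The sampler is
\begin{equation}
\label{eq:diffusion}
Y_0\sim\Nml(0,T\I),\qquad
Y_k=Y_{k-1}-\eta_k(\Sigma+\tau_{k-1}\I)^{-1}Y_{k-1}+\sqrt{\eta_k}\,\xi_k,\quad 1\le k\le N .
\end{equation}

\subsection{Langevin samplers: comparison with a stationary chain}
The first half of the separation shows how small eigenvalues penalize both Langevin samplers.

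\begin{theorem}[Langevin samplers]
\label{thm:Langevin}
For $N\ge2$, consider either of the following settings:
\begin{itemize}
\item ULA with $\eta=\frac12\lmax\frac{\log N}N$, where $N\ge\frac12\kappa\log N$;
\item ULD with $\eta=\sqrt{2\lmax\kappa}\,\frac{\log N}N$ and $\gamma=\sqrt{8/\lmin}$, where $N\ge4\kappa\log N$.
\end{itemize}
Let $(C_1,C_2,C_3)$ be $(\frac14,1,\frac18)$ in the first setting and $(\frac37,2,\frac14)$ in the second. Then
\[
W_2(\P_N,\P)\le\frac{\lmax\sqrt{\Tr(\Sigma^{-1})}}{N}\,\max(C_1\log N,\,C_2),
\]
and, with $\Sigma$ fixed,
\[
W_2(\P_N,\P)\underset{N\to\infty}{\sim}C_3\,\lmax\sqrt{\Tr(\Sigma^{-1})}\,\frac{\log N}N .
\]
\end{theorem}

This implies Theorem~1 of \citet{perbost2026}, which has a sum in place of the maximum and larger values of $C_2$. The proof is in Appendix~\ref{app:Langevin}. For ULD, we run a stationary chain with the same noise as the sampler. The difference between the two depends only on the stationary initialization, so it is independent of the sampler. Variances therefore add, and it suffices to show that this difference decays.

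\subsection{Diffusion models: comparison with affine barriers}
The second half is a bound for diffusion in which $\lmin$ plays no role.

\begin{theorem}[Diffusion sampler]
\label{thm:diffusion}
For $N\ge1$, run \eqref{eq:diffusion} with $T=(\Tr(\Sigma^5)/\Tr\Sigma)^{1/4}\sqrt N$ and $\delta=\Tr\Sigma/(dN^2)$. Write $\rho=d\lmax/\Tr\Sigma\in[1,d]$ and $a_N=(1+4N^{-2})^{1/2}N^{5/(2N)}$. Then $a_N\le2^{7/4}$, $a_N\to1$, and
\[
W_2(\P_N,\P)\le\frac{\sqrt{\Tr\Sigma}}N\Big(\tfrac58\,a_N\,\rho^{1/N}\log(\rho^{2/5}N)+2\Big).
\]
With $\Sigma$ fixed and $N\to\infty$, both sides are equivalent to $\frac58\sqrt{\Tr\Sigma}\,\frac{\log N}N$.
\end{theorem}

The same argument covers a schedule that only requires knowing $\lmax$.

\begin{proposition}
\label{prop:coarse}
For $N\ge1$, run \eqref{eq:diffusion} with $T=\lmax\sqrt N$ and $\delta=\lmax/N^2$. The error has the same equivalent as in Theorem~\ref{thm:diffusion}, and
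\[
W_2(\P_N,\P)\le\frac{\sqrt{d\lmax}}N\Big(\frac5{2^{5/4}}\log N+2\Big).
\]
\end{proposition}

These statements imply Theorem~3 and Proposition~4 of \citet{perbost2026}, whose additive constants are $1+\sqrt8$ and $1+(5/4)^{3/2}$. They are proved in Appendix~\ref{app:diffusion}. To see where the barriers come from, let $R=(T/\delta)^{1/N}$. If the eigenvalue $\lambda$ were zero, the profile ``variance $R\tau$ at noise level $\tau$'' would be preserved exactly by the scheme. For $\lambda>0$ we therefore try $m\lambda+R\tau$. The error made by this profile in one step turns out to be a nonnegative multiple of
\[
(1+R-2m)\,\lambda+\big(2R-(1+R)m\big)\,\tau .
\]
Cancelling the first coefficient gives an upper barrier, and cancelling the second gives a lower one. Both choices of $m$ equal $1+\frac12(R-1)$ to first order. The sampler thus inflates every eigenvalue by asymptotically the same \emph{relative} amount, whereas a Langevin sampler adds the same \emph{absolute} amount to each.

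\begin{remark}[Scope]
The bounds \eqref{eq:Langevin_param} and \eqref{eq:diffusion_param} below hold for general hyperparameters. They imply the three bounds from which \citet{perbost2026} deduce their $\eps$-complexities. That paper also studies ULD with small friction and the learning of the score. Neither enters its Theorems~1 and~3, and we do not revisit them.
\end{remark}

\section{Conclusion}
The Gaussian separation between diffusion and Langevin, including its exact leading constants, follows from one-step comparisons. The only recursion we solve is the scalar one of ULA. The affine barriers rely on the grid being geometric, and it would be interesting to find their analogues for other schedules and integrators.

\clearpage
\appendix
\counterwithin{theorem}{section}
\renewcommand{\theHtheorem}{\thesection.\arabic{theorem}}

\section{Preliminaries}
We first reduce to dimension one. The formula below is a special case of that of \citet{gelbrich1990}.

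\begin{lemma}
\label{lem:reduction}
For any of the three samplers, let $u_i$ be the variance of its output when it is run on the target $\Nml(0,\lambda_i)$ with unchanged hyperparameters. Then
\[
W_2^2(\P_N,\P)=\sum_{i=1}^d\big(\sqrt{u_i}-\sqrt{\lambda_i}\big)^2 .
\]
\end{lemma}

\begin{proof}
The laws of the noise and of the initializations are rotation invariant, so we may take $\Sigma$ diagonal. The coordinates then follow independent linear recursions, and $\P_N=\bigotimes_i\Nml(0,u_i)$. Any coupling $(X,X')$ of $\P_N$ and $\P$ has $\E(X_i-X_i')^2\ge(\sqrt{u_i}-\sqrt{\lambda_i})^2$, by the triangle inequality in $L^2$. Equality holds for $X_i=\sqrt{u_i}Z_i$ and $X_i'=\sqrt{\lambda_i}Z_i$, with $Z\sim\Nml(0,\I)$.
\end{proof}

From now on we work in one direction and write $\lambda,u$ for $\lambda_i,u_i$. For $\eps\ge0$, the identity $\sqrt u-\sqrt\lambda=(u-\lambda)/(\sqrt u+\sqrt\lambda)$ gives
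\begin{equation}
\label{eq:sqrt}
\sqrt u-\sqrt\lambda\le\frac{u-\lambda}{2\sqrt\lambda},
\qquad\text{and}\qquad
\sqrt\lambda-\sqrt u\le\eps\sqrt\lambda\quad\text{if } u\ge(1-\eps)\lambda .
\end{equation}
It also shows that the two sides of the first inequality are equivalent as $u\to\lambda$.

\section{Proof of Theorem~\ref{thm:Langevin} (Langevin samplers)}
\label{app:Langevin}

\subsection{Overview}
Let $\phi=\eta$ for ULA and $\phi=\eta/\gamma$ for ULD, and set $p=\phi/\lambda$. For each sampler we find a number $\ell$, its stationary variance, such that
\begin{equation}
\label{eq:enclosure}
\big(1-C_2(1-p)^{2N}\big)\,\ell\le u\le\ell,
\qquad
0\le\ell-\lambda\le4C_1\phi .
\end{equation}
We then substitute the hyperparameters, for both samplers at once.

\subsection{Unadjusted Langevin algorithm}
Assume $\eta\le\lambda$, that is, $p\le1$. One step of \eqref{eq:ULA} multiplies the variance by $(1-p)^2$ and adds $2\phi$. The fixed point of this map is
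\begin{equation}
\label{eq:ULA_bias}
\ell=\frac{2\phi}{1-(1-p)^2}=\lambda+\frac{\phi}{2-p}.
\end{equation}
The initial variance is zero, so $u=(1-(1-p)^{2N})\ell$. Thus \eqref{eq:enclosure} holds with $C_1=\frac14$ and $C_2=1$.

\subsection{Underdamped Langevin dynamics}

\begin{lemma}
\label{lem:ULD}
Assume $g:=\eta\gamma\le1$ and $\gamma^2\lambda\ge8$. Then $p\le g/8$, and there is a number $\ell$ such that
\begin{equation}
\label{eq:ULD_bias}
\big(1-2(1-p)^{2N}\big)\,\ell\le u\le\ell,
\qquad
\phi\le\ell-\lambda\le\frac{1+g/2}{1-p}\,\phi .
\end{equation}
In particular, $\ell-\lambda\le\frac{12}7\phi$, and \eqref{eq:enclosure} holds with $C_1=\frac37$ and $C_2=2$.
\end{lemma}

\begin{proof}
We have $p=g/(\gamma^2\lambda)\le g/8$ and $\eta^2=gp\lambda$. Eliminating the velocity $v_k=(x_{k+1}-x_k)/\eta$ from \eqref{eq:ULD} gives $x_0=x_1=0$ and
\begin{equation}
\label{eq:AR2}
x_{k+2}=(2-g)x_{k+1}-bx_k+\sigma\xi_k,
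\qquad b:=1-g+gp\in(0,1),\quad\sigma^2:=2g^2p\lambda .
\end{equation}

\emph{Stationary copy.} Let $c=(2-g)/(1+b)\in(0,1)$, so that \eqref{eq:AR2} reads
\begin{equation}
\label{eq:lattice}
x_{k+2}-cx_{k+1}=-b\,(x_k-cx_{k+1})+\sigma\xi_k .
\end{equation}
Note that $1-b=g(1-p)$, $(1+b)(1-c)=gp$ and $(1+b)(1+c)=3-g+b\ge2$. Define
\[
\ell:=\frac{\sigma^2}{(1-b^2)(1-c^2)}
=\frac{\lambda}{1-p}\cdot\frac2{1+c}
=\frac{\lambda}{1-p}\Big(1+\frac{gp}{3-g+b}\Big).
\]
The last factor lies in $[1,1+gp/2]$, which gives the bounds on $\ell-\lambda$.

Let $(\bar x_k)$ solve \eqref{eq:AR2} with the same noise, starting from a centered pair $(\bar x_0,\bar x_1)$ that is independent of the noise and has variances $\ell$ and correlation $c$. We claim that every pair $(\bar x_k,\bar x_{k+1})$ has these variances and this correlation. If this holds at step $k$, then $\bar x_k-c\bar x_{k+1}$ is uncorrelated with $\bar x_{k+1}$ and has variance $(1-c^2)\ell$. By \eqref{eq:lattice}, $\bar x_{k+2}-c\bar x_{k+1}$ is then uncorrelated with $\bar x_{k+1}$ and has variance $b^2(1-c^2)\ell+\sigma^2=(1-c^2)\ell$. This gives the claim at step $k+1$.

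The difference $e_k=\bar x_k-x_k$ solves \eqref{eq:AR2} without noise. It is thus a function of $(\bar x_0,\bar x_1)$ and is independent of $x_k$. With $\Norm{\cdot}$ the $L^2$ norm, we get
\begin{equation}
\label{eq:pythagoras}
u=\ell-\Norm{e_N}^2 .
\end{equation}

\emph{Decay of the difference.} Since $g^2-4gp\ge g^2/2$, the polynomial $t^2-gt+gp$ has real roots $\alpha<\beta$, with
\[
\alpha+\beta=g,\qquad\alpha\beta=gp,\qquad g^2\le2(\beta-\alpha)^2 .
\]
Both are positive, so $\beta\le g\le1$ and $\alpha=gp/\beta\ge p$. The noiseless recursion says that $f_k:=e_{k+1}-(1-\beta)e_k$ satisfies $f_{k+1}=(1-\alpha)f_k$. Moreover, as $1-c\le gp=\alpha\beta$,
\[
\Norm{f_0}^2=\ell\big(\beta^2+2(1-\beta)(1-c)\big)\le\ell(\beta^2+2\alpha\beta)\le\ell g^2\le2\ell(\beta-\alpha)^2 .
\]
Hence
\[
\Norm{e_{k+1}}\le(1-\beta)\Norm{e_k}+(\beta-\alpha)\sqrt{2\ell}\,(1-\alpha)^k .
\]
Since $\Norm{e_0}=\sqrt\ell$, induction gives $\Norm{e_k}\le\sqrt{2\ell}\,(1-\alpha)^k\le\sqrt{2\ell}\,(1-p)^k$. We conclude with \eqref{eq:pythagoras}.
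\end{proof}

\subsection{Choice of hyperparameters and asymptotic equivalent}

\begin{proof}[Proof of Theorem~\ref{thm:Langevin}]
Since $u\ge0$ and $\ell\ge\lambda$, \eqref{eq:enclosure} implies $(1-C_2(1-p)^{2N})\lambda\le u\le\lambda+4C_1\phi$. By \eqref{eq:sqrt} and $0\le1-p\le e^{-\phi/\lmax}$,
\begin{equation}
\label{eq:Langevin_param}
\abs[\big]{\sqrt u-\sqrt\lambda}\le\max\Big(\frac{2C_1\phi}{\sqrt\lambda},\ C_2\sqrt\lambda\,e^{-2N\phi/\lmax}\Big).
\end{equation}
In both settings of the theorem, $\phi=\frac12\lmax\frac{\log N}N$. The condition on $N$ reads $\eta\le\lmin$ for ULA. For ULD it reads $g=4\kappa\frac{\log N}N\le1$, and we also have $\gamma^2\lambda\ge8$. So \eqref{eq:Langevin_param} holds in every direction, with $e^{-2N\phi/\lmax}=1/N$. As $\sqrt\lambda\le\lmax/\sqrt\lambda$, its right-hand side is at most
\[
\frac{\lmax}{N\sqrt\lambda}\max(C_1\log N,\,C_2),
\]
and Lemma~\ref{lem:reduction} gives the bound.

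Now let $N\to\infty$, so that $p$ and $g$ tend to $0$. By \eqref{eq:enclosure}, $u-\ell=O(1/N)=o(\phi)$. Hence $u-\lambda\sim\phi/2$ for ULA by \eqref{eq:ULA_bias}, and $u-\lambda\sim\phi$ for ULD by \eqref{eq:ULD_bias}. In both cases $\sqrt u-\sqrt\lambda\sim C_3\frac{\lmax}{\sqrt\lambda}\frac{\log N}N$, and Lemma~\ref{lem:reduction} gives the equivalent.
\end{proof}

\section{Proof of Theorem~\ref{thm:diffusion} and Proposition~\ref{prop:coarse} (diffusion sampler)}
\label{app:diffusion}

\subsection{Overview}
Fix $N\ge1$ and $T\ge\delta>0$, and set
\[
R=1+h=\Big(\frac T\delta\Big)^{1/N},\qquad
m_-=\frac{2R}{1+R},\qquad m_+=\frac{1+R}2,\qquad
\Theta=\Big(\frac{\lambda+\delta}{\lambda+T}\Big)^2 .
\]
Here $h\ge0$, and $m_-\le m_+$ are the harmonic and arithmetic means of $1$ and $R$. We first enclose $u$. The bounds and the equivalent are then read from this enclosure.

\subsection{Parametric bound for the diffusion sampler}

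\begin{lemma}[Affine barriers]
\label{lem:barriers}
Let $U(m)=m\lambda+R\delta-\Theta(m\lambda+hT)$. Then
\[
U(m_-)\le u\le U(m_+)\qquad\text{and}\qquad u\ge\lambda+\delta-\Theta\lambda .
\]
\end{lemma}

\begin{proof}
Since $\tau_{k-1}=R\tau_k$ and $\eta_k=h\tau_k$, the variances $u^{(k)}$ of the iterates \eqref{eq:diffusion} satisfy
\[
u^{(0)}=T,\qquad u^{(k)}=\theta(\tau_k)\,u^{(k-1)}+h\tau_k,
\qquad\theta(\tau):=\Big(\frac{\lambda+\tau}{\lambda+R\tau}\Big)^2,
\]
and the product $\theta(\tau_1)\cdots\theta(\tau_N)$ telescopes to $\Theta$. Define the defect of a function $w$ by $D(\tau)=\theta(\tau)w(R\tau)+h\tau-w(\tau)$, so that
\[
u^{(k)}-w(\tau_k)=\theta(\tau_k)\big(u^{(k-1)}-w(\tau_{k-1})\big)+D(\tau_k).
\]
If $D\ge0$, it follows that $u\ge w(\delta)-\Theta\,(w(T)-T)$. If $D\le0$, the reverse inequality holds.

For $w(\tau)=\lambda+\tau$, the defect is $(h\tau)^2/(\lambda+R\tau)\ge0$, which gives the last claim. For $w(\tau)=m\lambda+R\tau$, factoring two differences of squares gives
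\begin{align*}
D(\tau)&=\tau\big(R^2\theta(\tau)-1\big)-m\lambda\big(1-\theta(\tau)\big)\\
&=\frac{h\lambda\tau}{(\lambda+R\tau)^2}\Big[(1+R)\lambda+2R\tau-m\big(2\lambda+(1+R)\tau\big)\Big]\\
&=\frac{h\lambda\tau}{(\lambda+R\tau)^2}\Big[2(m_+-m)\lambda+(1+R)(m_--m)\tau\Big].
\end{align*}
This is nonnegative for $m=m_-$ and nonpositive for $m=m_+$.
\end{proof}

We now take square roots. From above, since $(\lambda+2\delta)^2\le(\lambda+\delta)(\lambda+4\delta)$,
\[
u\le m_+\lambda+R\delta=\lambda+\delta+\frac h2(\lambda+2\delta)\le\Big(\sqrt{\lambda+\delta}+\frac h4\sqrt{\lambda+4\delta}\Big)^2 .
\]
From below, the fraction $\sqrt\Theta=\frac{\lambda+\delta}{T+\lambda}$ is at most $1$ and at most $\max(\frac\lambda T,\frac\delta\lambda)$. So $\Theta\le\lambda^2/T^2+\delta/\lambda$, and the last claim of the lemma gives $u\ge(1-\lambda^2/T^2)\lambda$. With \eqref{eq:sqrt} and $\sqrt{\lambda+\delta}\le\sqrt\lambda+\sqrt\delta$, we obtain
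\[
-\frac{\lambda^{5/2}}{T^2}\le\sqrt u-\sqrt\lambda\le\frac h4\sqrt{\lambda+4\delta}+\sqrt\delta .
\]
Lemma~\ref{lem:reduction} and the triangle inequality in $\R^d$ then yield
\begin{equation}
\label{eq:diffusion_param}
W_2(\P_N,\P)\le\frac{\sqrt{\Tr(\Sigma^5)}}{T^2}+\frac h4\sqrt{\Tr\Sigma+4d\delta}+\sqrt{d\delta}.
\end{equation}

\subsection{Choice of hyperparameters}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion} and Proposition~\ref{prop:coarse}, non-asymptotic bounds]
Take the hyperparameters of the theorem. We have $(\Tr\Sigma/d)^4\le\Tr(\Sigma^5)/\Tr\Sigma\le\lmax^4$, the first inequality being Jensen's. Thus $1\le T/\delta\le\rho N^{5/2}$, and
\begin{equation}
\label{eq:h}
h\le R\log R\le\frac5{2N}\,N^{5/(2N)}\rho^{1/N}\log(\rho^{2/5}N).
\end{equation}
In \eqref{eq:diffusion_param}, the first and last terms both equal $\sqrt{\Tr\Sigma}/N$, and $\Tr\Sigma+4d\delta=(1+4N^{-2})\Tr\Sigma$. This is the bound of the theorem. Clearly $a_N\to1$. Moreover $a_1=\sqrt5$ and $a_2=2^{7/4}$, while for $N\ge3$ the inequality $\frac{\log N}N\le\frac1e<\frac25$ gives $a_N\le e\sqrt{13}/3<2^{7/4}$.

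With the hyperparameters of the proposition, $T/\delta=N^{5/2}$, so \eqref{eq:h} holds with $1$ in place of $\rho$. The first and last terms of \eqref{eq:diffusion_param} are each at most $\sqrt{d\lmax}/N$. The middle one is at most $\frac58a_N\sqrt{d\lmax}\,\frac{\log N}N$, and $\frac58a_N\le5/2^{5/4}$.
\end{proof}

\subsection{Asymptotic equivalent}

\begin{proof}[Proof of Theorem~\ref{thm:diffusion} and Proposition~\ref{prop:coarse}, equivalents]
In both schedules, $T$ is proportional to $\sqrt N$ and $\delta$ to $N^{-2}$. Hence
\[
h\sim\frac52\frac{\log N}N,\qquad R\delta=o(h),\qquad\Theta=O(1/N)=o(h),\qquad\Theta T\to0 .
\]
Since $m_+=1+\frac h2$ and $m_-=1+\frac h{2+h}$, both $U(m_-)$ and $U(m_+)$ equal $\lambda+\frac12\lambda h+o(h)$. By Lemma~\ref{lem:barriers}, so does $u$. Therefore $\sqrt u-\sqrt\lambda\sim\frac h4\sqrt\lambda$, and Lemma~\ref{lem:reduction} gives
\[
W_2(\P_N,\P)\sim\frac h4\sqrt{\Tr\Sigma}\sim\frac58\sqrt{\Tr\Sigma}\,\frac{\log N}N .
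\]
Finally, $a_N\rho^{1/N}\to1$, so the bound of Theorem~\ref{thm:diffusion} has the same equivalent, whether its additive constant is $2$ or $1+\sqrt8$.
\end{proof}

\end{document}
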